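# Sharp detection boundaries for dense subhypergraphs with growing edge size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a dense subhypergraph in an Erdős–Rényi $m$-uniform hypergraph when $m\to\infty$ at an arbitrary rate. We determine the sharp detection boundaries for known and for unknown edge probabilities, whenever the weighted line graph of the null model has diverging average degree. The formula known for fixed $m$ persists while the planted edges cover almost all of the planted set. When they cover a vanishing fraction, it is replaced by a graph-type boundary for the line graph, and the number of planted edges needed can be smaller by a factor of order $m$. A test that searches for edges with a small union attains the new boundary. The usual scan test can be powerless at every threshold in the detectable region.

## 1. Introduction

Let $(\mathcal V,\mathcal E)$ be an $m$-uniform hypergraph on $\mathcal V=[N]$. For an $m$-subset $e$, let $A_e$ indicate that $e\in\mathcal E$, and write $x^{(m)}=\binom xm$. We consider the testing problem

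$$H_0:A\sim\mathcal H_m(N,p_0)\quad\text{vs.}\quad H_1:A\sim\mathcal H_m(N,p_0;n,p_1),\tag{1}$$

where $0<p_0<p_1\le1$. The $A_e$ are independent under both hypotheses. Under the null law $\mathbb P_{p_0}$, each has mean $p_0$. Under $H_1$ there is an unknown set $S$ of $n$ vertices, and the law $\mathbb P_S$ raises the mean to $p_1$ for $e\subset S$. The case $p_1=1$ is the hypergraphic planted clique (HPC). A test $T$ has risk

$$\gamma_N(T)=\mathbb P_{p_0}(T=1)+\max_{|S|=n}\mathbb P_S(T=0).$$

It is asymptotically powerful if the risk tends to $0$, and asymptotically powerless if the risk is at least $1-o(1)$.

Arias-Castro and Verzelen [2] found sharp boundaries for $m=2$, and Yuan and Shang [15] treated fixed $m$. In [15], under a density condition, detection is possible when the total number of edges is informative or when

$$n^{(m)}H_{p_0}(p_1)>n\log\frac Nn,\qquad H_p(q)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.\tag{2}$$

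Yuan and Shang compare these boundaries across values of $m$ and find that hypergraphs behave quite differently from graphs. They also introduce tests based on 2-paths, that is, pairs of intersecting edges. Their comparison suggests a question that does not seem to have been studied: what is the detection boundary when $m$ grows with $N$?

We answer this question for every growth rate. Put

$$M=N^{(m)}p_0,\qquad k=n^{(m)}(p_1-p_0),\qquad c=\frac{mk}{n},\qquad d=\frac{m^2k}{n},\qquad D=\frac{m^2M}{N}.$$

Here $M$ is the expected number of null edges and $k$ is the expected number of extra, or planted, edges. A vertex of $S$ lies in $c$ planted edges on average. Give two edges $e,f$ the weight $|e\cap f|$ in the line graph. Then $D$ and $d$ are approximately the average degrees of the null and planted line graphs. We assume that

$$m\to\infty,\qquad n\le N/2,\qquad p_0\le1/2,\qquad k\to\infty,\qquad D\to\infty.\tag{3}$$

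The last condition allows the average vertex degree $D/m$ to tend to zero.

The boundary involves the quantities

$$I(u)=\log\frac{\binom Nu}{\binom nu},\qquad \psi=\log\frac Nn-1+\frac nN.$$

We interpolate $I$ linearly between integers and set $I(u)=\infty$ for $u>n$. We also use the following result of Anantharam and Salez [1] and Ding and Du [10, Propositions 2.1 and 2.3]. For fixed $x>0$, the largest ratio of edges to vertices among subgraphs of $\mathcal H_2(K,x/K)$ converges in probability, as $K\to\infty$, to a constant $\varphi(x)$. The function $\varphi$ is continuous, equals $1$ on $(0,1]$, and is strictly increasing on $[1,\infty)$. A Chernoff bound gives $\varphi(x)\sim x/2$ as $x\to\infty$. Let $\varphi^{-1}$ be its inverse on $[1,\infty)$, and define

$$\mathcal R=\begin{cases}\dfrac{n^{(m)}H_{p_0}(p_1)}{I\big(n(1-\mathrm e^{-c})\big)},&\liminf c>0\quad\text{(covering regime)},\\[3ex] \dfrac{d}{d_*},\quad d_*=\varphi^{-1}\Big(\dfrac{\log(m^2M/n)}{\psi}\Big),&c\to0\quad\text{(line graph regime)}.\end{cases}\tag{4}$$

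Every parameter sequence has a subsequence in one of these regimes, so we assume that one of them holds.

Table 1 summarizes the results for known $p_0,p_1$. It involves the hypergraphic total degree test (HTDT), the hypergraphic scan test (HST), and a new hypergraphic cover test (HCT).

| Condition | Detectability | Powerful test |
|---|---|---|
| $\mathcal R<1$ and $k^2\ll M$ | Undetectable | None |
| $k^2\gg M$ | Detectable | HTDT |
| $\mathcal R>1$ and $c\to\infty$ | Detectable | HST |
| $\mathcal R>1$ and $c=O(1)$ | Detectable | HCT |

*Table 1. Known edge probabilities (Theorems 3.1 and 3.2).*

When $p_0,p_1$ are unknown, the boundary $\mathcal R=1$ is unchanged. The total degree test is replaced by a version of the hypergraphic loose 2-path test (HL2-PT) of [15].

| Condition | Detectability | Powerful test |
|---|---|---|
| $\mathcal R<1$ and $k^2\ll Mn/(m\sqrt N)$ | Undetectable | None |
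| $k^2\gg Mn/(m\sqrt N)$ | Detectable | HL2-PT |
| $\mathcal R>1$ | Detectable | HST or HCT |

*Table 2. Unknown edge probabilities (Theorems 4.1 and 4.2).*

If $c\to\infty$ and $n=o(N)$, then $\mathcal R>1$ reduces to (2). At the other end, the problem becomes a graph problem again. The quantity $m^2\psi/n$ is the Kullback–Leibler divergence between Poisson laws with means $m^2/n$ and $m^2/N$, which are the mean overlaps of two planted edges and of two null edges. For $c\to0$ and $d\to\infty$, the boundary reads

$$k\cdot\mathrm{KL}\big(\mathrm{Poi}(m^2/n)\,\|\,\mathrm{Poi}(m^2/N)\big)\sim2\log(M/k).$$

This has the form of the boundary in [2] for a community of $k$ nodes among $M$. It does not follow from the graph result, because the overlaps are dependent (see [4]) and the line graph need not determine the hypergraph.

Related work on fixed $m$ includes heterogeneous models [16] and low-degree thresholds [9, 11]. Corinzia et al. [8] allow growing $m$, but study recovery under Gaussian weights, where incomplete coverage does not arise. Chhor and Knight [6] obtain rates up to constants for dense bipartite graphs with independent entries. Finding sets with a small union is the minimum $k$-union problem; see [7]. Densest subgraphs entered detection thresholds in [14, 10], and our lower bounds use the truncated second moment method of [5, 2]. In the new regimes we integrate out $S$ exactly and apply that method to the unknown set of planted edges.

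## 2. Detection of HPC with growing $m$

The hypergraphic clique number test (HCNT) rejects when there is a clique on $n$ vertices. For fixed $m$, its threshold is given in [3, 15].

**Theorem 2.1.** *Let $p_1=1$, let $p_0\in(0,1/2]$ and $\epsilon\in(0,1)$ be fixed, and suppose $m\to\infty$ and $m<n\le N/2$.*

*(I) All tests are asymptotically powerless if $n^{(m)}\log(1/p_0)\le(1-\epsilon)\log\binom Nn$.*

*(II) HCNT is asymptotically powerful if $n^{(m)}\log(1/p_0)\ge(1+\epsilon)\log\binom Nn$.*

The boundary is invariant under $m\mapsto n-m$, so larger edges help only up to $m=n/2$. There the critical size is $n\sim\log_2\log N$. For $m=n-2$ it returns to the graph value $2\log_{1/p_0}N$.

## 3. Detection of a dense subhypergraph with known $p_0$ and $p_1$

Define

$$\tau_0=\frac{k^2}{M},\qquad \tau_1=\frac{k^2}{M}\cdot\frac{m\sqrt N}{n}.$$

We begin with the lower bound.

**Theorem 3.1.** *Under (3), all tests are asymptotically powerless if $\tau_0\to0$ and $\limsup\mathcal R<1$.*

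Let $W=|\mathcal E|$ and $\hat p_0=W/N^{(m)}$. Let $W_S$ count the edges inside $S$, and put $W_n=\max_{|S|=n}W_S$. For a collection $F$ of edges, let $U_F$ be the size of their union. The following tests reject for large values:

$$\begin{aligned}\text{(HTDT):}\quad&W,\\ \text{(HST):}\quad&\mathcal T_{\rm S}=n^{(m)}H_{\hat p_0}\big(W_n/n^{(m)}\big)-I(n),\\ \text{(HCT):}\quad&\mathcal T_{\rm C}=\max_{\emptyset\ne F\subset\mathcal E}\Big\{|F|\,I(m)-I(U_F)-|F|\log\frac{\mathrm e^2W}{|F|}\Big\}.\end{aligned}$$

HCT charges $I(u)$ for a set of $u$ vertices. This is less than the cost $\log\binom Nu$ that a union bound would give.

**Theorem 3.2.** *Suppose (3) holds.*

*(I) HTDT is asymptotically powerful if $\tau_0\to\infty$.*

*(II) HST is asymptotically powerful if $\liminf\mathcal R>1$ and $c\to\infty$.*

*(III) HCT is asymptotically powerful if $\liminf\mathcal R>1$ and $c=O(1)$.*

As an illustration, take $M=N^\alpha$, $n\sim N^\beta$ and $m\sim N^\nu$, with $0<2\nu<\beta<1$ and $\alpha>\max(1-2\nu,\,2\beta-4\nu)$. The sharp threshold for $k$ is

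$$k_*=\varphi^{-1}\Big(\frac{\alpha+2\nu-\beta}{1-\beta}\Big)\frac{n}{m^2}.$$

Formula (2) would instead predict $n/m$.

Recalibrating the scan statistic does not always recover the loss.

**Theorem 3.3.** *Fix $\nu\in(2/3,1)$ and $\alpha\ge1$. Let*

$$M=N^\alpha,\quad m=\lfloor N^\nu\rfloor,\quad s=\Big\lfloor\frac N{2m}\Big\rfloor,\quad n=\Big\lfloor N-N\Big(1-\frac mN\Big)^{s+1/2}\Big\rfloor.$$

*If $k\to\infty$ and $k=o(\sqrt{N/m})$, then HCT is asymptotically powerful, while $W_n=s$ with probability tending to one under both hypotheses. Hence every test based on $W_n$ alone is asymptotically powerless.*

## 4. Detection of a dense subhypergraph with unknown $p_0$ and $p_1$

The null hypothesis now consists of all the laws $\mathbb P_q$, and the risk is

$$\gamma_N^*(T)=\sup_{0<q<1}\mathbb P_q(T=1)+\max_{|S|=n}\mathbb P_S(T=0).$$

The quantities $M,k,\mathcal R,\tau_1$ refer to the parameters of the alternative.

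**Theorem 4.1.** *Under (3), all tests are asymptotically powerless for $\gamma_N^*$ if $\tau_1\to0$ and $\limsup\mathcal R<1$.*

Let $\bar a$ be the average of $|e\cap f|$ over pairs of distinct $m$-subsets of $[N]$. Define

$$\text{(HL2-PT):}\quad\mathcal T_{\rm L}=\frac{\sum_{e\ne f}A_eA_f\,(|e\cap f|-\bar a)}{Wm/\sqrt N},$$

where the sum is over ordered pairs and $0/0=0$. Up to centering and scaling, this is the degree variance statistic of [2, 15]. None of $\mathcal T_{\rm S},\mathcal T_{\rm C},\mathcal T_{\rm L}$ involves $p_0$ or $p_1$.

**Theorem 4.2.** *For all $q\in(0,1)$ and $t\ge4$,*

$$\mathbb P_q(\mathcal T_{\rm S}\ge t)\le \mathrm e^{-t},\qquad\mathbb P_q(\mathcal T_{\rm C}\ge t)\le \mathrm e^{-t},\qquad\mathbb P_q(\mathcal T_{\rm L}\ge t)\le3/\sqrt t.\tag{5}$$

*Under (3), the following limits hold in $\mathbb P_S$-probability.*

*(I) If $\liminf\mathcal R>1$, then $\max(\mathcal T_{\rm S},\mathcal T_{\rm C})\to\infty$.*

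*(II) If $\tau_1\to\infty$, then $\mathcal T_{\rm L}\to\infty$.*

*In each case, a sufficiently slowly diverging threshold gives $\gamma_N^*\to0$.*

If $m\ge n/\sqrt N$, then $\tau_1\ge\tau_0$. Everything detected in Theorem 3.2 is then also detected without knowing $p_0$.

The proof of (II) also works for fixed $m\ge2$. In that case

$$\tau_1^{1/2}\asymp\frac{p_1-p_0}{\sqrt{p_0}}\Big(\frac{n^2}{N}\Big)^{(2m-1)/4}.$$

The exponent $(m+1)/4$ in Theorem 4.1 of the arXiv version of [15] therefore needs correction. For example, take $m=3$, $n\sim N^{0.9}$, background probability $p_0=1/2$ and $(p_1-p_0)^2=N^{-1.9}$. The hypotheses of that theorem hold, but $\tau_1\asymp N^{0.1}$.

We make no claim for $n>N/2$, for bounded $D$, or on the boundaries themselves.

## 5. Proofs

We write "whp" for "with probability tending to one". The constant $\epsilon>0$ may decrease from line to line. It suffices to prove each limit along a further subsequence of any subsequence, so we assume that $c,d,p_0,p_1$ and $p_1/p_0$ have limits in $[0,\infty]$.

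Put

$$\delta=p_1-p_0,\qquad\lambda=\log(N/n),\qquad\pi=n^{(m)}/N^{(m)}=\mathrm e^{-I(m)}\le \mathrm e^{-m\lambda}.$$

Since $k\to\infty$, we have $m<n$. Thus $n^{(m)}\ge n$ and $\delta=c/\binom{n-1}{m-1}\le c/(n-1)$. Direct calculation gives

$$\Lambda:=\log\frac Mk=\log\frac{m^2M}{n}-\log d=I(m)-\log\frac{\delta}{p_0}=\lambda+\log\frac Dd,\qquad\tau_1^2=\frac{\tau_0d^2}{D},\tag{6}$$

$$\big|H_{p_0}(p_1)/\delta-\log(p_1/p_0)\big|\le1.\tag{7}$$

We will also use the implication

$$n^{(m)}=O(n\lambda)\quad\Longrightarrow\quad\log n^{(m)}=o(m\lambda).\tag{8}$$

Indeed, either $m=n-1$ or $n^{(m)}\ge\binom n2$, so the premise forces $n=O(m+\lambda)$.

Let $X$ be hypergeometric, or a sum of independent Bernoulli variables, with mean at most $\mu$. The Chernoff bounds (see [12]) give

$$\mathbb P(X\ge\mu+t)\le\exp\Big\{-\frac t2\log\Big(1+\frac t\mu\Big)\Big\},\qquad\mathbb P(X\ge t)\le(\mathrm e\mu/t)^t.\tag{9}$$

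For $p_1<1$, the law $\mathbb P_S$ has a *Poisson representation*. Draw $\mathrm{Poi}(M')$ independent uniform $m$-subsets of $[N]$ and $\mathrm{Poi}(k')$ independent uniform $m$-subsets of $S$, and discard repetitions. Here

$$M'=-N^{(m)}\log(1-p_0)\ge M,\qquad k'=n^{(m)}\log\frac{1-p_0}{1-p_1}\ge k.$$

If $p_1\to0$, then $M'\sim M$ and $k'\sim k$.

Finally, let $L$ be a likelihood ratio and $0\le\tilde L\le L$. If $\mathbb E\tilde L\to1$ and $\mathbb E\tilde L^2\le1+o(1)$ under the null, then $\mathbb E|L-1|\to0$, so the total variation distance tends to zero.

**Proof of Theorem 2.1.** Part (II) follows because the expected number of $n$-cliques under $H_0$ is $\binom Nnp_0^{n^{(m)}}\to0$. For (I), condition (3) holds and $c\ge m/2\to\infty$. Lemma 5.1(a) below gives $\limsup\mathcal R<1$, and (8) gives $\tau_0=O(\pi n^{(m)})\to0$. Apply Theorem 3.1. ∎

The proof of Theorem 3.1 requires six lemmas.

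**Lemma 5.1.** *(a) On $[0,n]$, the function $I$ is convex and $u\lambda\le I(u)\le u(\lambda+1)\le3u\lambda$. If $u/n\to1$, then $I(u)\sim I(n)$. Also $\lambda/4\le\psi\le\lambda$.*

*(b) Suppose $c=O(1)$, and put*

$$g(x)=x\lambda-\int_0^{1-\mathrm e^{-x}}\log\frac{\mathrm e^\lambda-t}{1-t}\,\mathrm dt,\qquad G=\frac{ng(c)}k.$$

*Then $g$ is convex, $G\asymp d\lambda$, and $G\sim d\psi/2$ if $c\to0$. Uniformly for $0<y\le1$,*

$$ykI(m)-I\big(n(1-\mathrm e^{-cy})\big)=ng(cy)+O(yd).\tag{10}$$

*(c) Suppose $c=O(1)$ and $d\to\infty$. If $\limsup\mathcal R<1$, then $\Lambda\ge(1+\epsilon)G$. If $\liminf\mathcal R>1$, then $\Lambda\le(1-\epsilon)G$.*

**Proof.** (a) For integer $u$, we have $I(u)=\sum_{i=0}^{u-1}\log\frac{N-i}{n-i}$. The summands increase from $\lambda\ge\log2$, and $I(n)\le n(\lambda+1)$. Moreover,

$$I(n)-I(u)=\log\binom{N-u}{n-u}\le(n-u)\log\frac{\mathrm eN}{n-u}.$$

The ratio $\psi/\lambda$ increases with $\lambda$ and exceeds $1/4$ at $\lambda=\log2$.

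(b) For $x$ bounded away from $1$, the same sum gives

$$I(nx)=n\int_0^x\log\frac{\mathrm e^\lambda-t}{1-t}\,\mathrm dt+O(x),\qquad I(nx)=nx\lambda+O(nx^2).\tag{11}$$

Since $m/n=c/k\to0$, this proves (10). We have $g(0)=g'(0)=0$, and with $w=(\mathrm e^\lambda-1)\mathrm e^x$,

$$g''(x)=\mathrm e^{-x}\Big[\log(1+w)-\frac w{1+w}\Big].$$

The bracket equals $\psi$ at $x=0$ and has derivative $w^2/(1+w)^2\in[0,1]$. Hence $\mathrm e^{-x}\psi\le g''(x)\le\psi+x$, which gives the remaining claims.

(c) In the line graph regime, $G\sim\varphi(d)\psi$ and $\Lambda=\varphi(d_*)\psi-\log d$. The claim follows because $\log d=o(G)$ and $\varphi(x)\sim x/2$.

In the covering regime, let $u=n(1-\mathrm e^{-c})$. Then $I(u)/k\asymp m\lambda\asymp G$, and (10) gives $I(m)-I(u)/k\sim G$. By (7), $\log(\delta/p_0)\le\mathcal RI(u)/k+1$, with equality up to $O(1)$ when $\mathcal R\ge1$. Substitute into (6). ∎

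In the next three lemmas, $K\sim k$ is an integer, and $c,d,G$ are computed with $K$ in place of $k$. This changes each by a factor $1+o(1)$. Let $e_1,\dots,e_K$ be independent uniform $m$-subsets of $S$. For nonempty $J\subset[K]$, write

$$j=|J|,\quad y=\frac jK,\quad U_J=\Big|\bigcup_{a\in J}e_a\Big|,\quad C_J=jm-U_J,\quad\ell_J=jI(m)-I(U_J).$$

Also put $r=I(m)/m\in[\lambda,\lambda+1]$.

**Lemma 5.2.** *We have $\ell_J\le rC_J$. The variable $C_J$ is distributed as a sum of independent Bernoulli variables, and its mean satisfies $\mu_j\le\binom j2m^2/n\le jyd/2$.*

**Proof.** Convexity and $U_J\ge m$ give $I(U_J)\ge rU_J$, which is the first claim. The bound on the mean follows from $C_J\le\sum_{a<b,\ a,b\in J}|e_a\cap e_b|$.

The Bernoulli representation is due to Vatutin and Mikhailov [13], and we include a proof. We have

$$\mathbb E(1+t)^{n-U_J}=\sum_i\binom ni\Big(\frac{(n-i)^{(m)}}{n^{(m)}}\Big)^jt^i.$$

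Replace $t^i$ by $t^{n-i}$. Up to a constant, the resulting polynomial is obtained from $(1+t)^n$ by $j$ repetitions of the following operation: differentiate $m$ times and multiply by $t^m$. By Rolle's theorem, all its roots are real. Hence the generating function of $C_J$ has only real roots, and so it factors into Bernoulli generating functions. ∎

**Lemma 5.3.** *The following statements hold whp.*

*(a) If $d\to d_0<1$, then $C_J\le j$ for all $J$.*

*(b) If $d\to d_0\in[1,\infty)$, then $C_J\le(\varphi(d_0)+o(1))j$ for all $J$. If also $d_0>1$, then some $J$ with $j\asymp K$ satisfies $\ell_J/j\ge(\varphi(d_0)-o(1))\lambda-O(1)$.*

*(c) If $d\to\infty$ and $c=O(1)$, then $\ell_J/j\le(1+o(1))G$ for all $J$, and $\ell_{[K]}/K\ge(1-o(1))G$.*

*(d) If $c\to\infty$, then $U_J\ge\min(n\sqrt y/10,\ jm/4)$ for all $J$. For each fixed $\eta>0$, we also have $U_J=(1-o(1))n$ for all $J$ with $y\ge\eta$.*

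**Proof.** (a) If $C_J>j$, the incidence graph of $(e_a)_{a\in J}$ and their union has more links than nodes. It then contains a path with two further links, one from each end to a node of the path. Suppose this path has $i$ edge-nodes and $v$ vertex-nodes, so that $|v-i|\le1$. The expected number of such configurations is at most

$$2(i+v)^2K^in^v(m/n)^{i+v+1}\le2(2i+1)^2d^{\,i+1}/K.$$

The sum over $i$ and $v$ is $O(1/K)$.

(b) Let $\tilde e_a$ contain each vertex of $S$ independently with probability $m/n$. Couple it with $e_a$, independently over $a$, so that one contains the other. Then $\mathbb E|e_a\triangle\tilde e_a|\le\sqrt m$.

Write $C_J=\sum_v(\deg_J(v)-1)_+$, where $\deg_J(v)$ counts the indices $a\in J$ with $v\in e_a$. Replacing all $e_a$ by $\tilde e_a$ changes each $C_J$ by at most

$$\sum_{a\ne b}\big|(e_a\triangle\tilde e_a)\cap(e_b\cup\tilde e_b)\big|.$$

This sum has mean at most $2Kd/\sqrt m=o(K)$. The total contribution of vertices lying in at least three of the $\tilde e_a$ has mean $O(nc^3)=O(K/m)$.

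The number of vertices lying in exactly two of the $\tilde e_a$ is binomial with mean asymptotic to $Kd_0/2$. These vertices determine independent uniform pairs in $[K]$. The resulting multigraph can be coupled with $\mathcal H_2(K,d_0/K)$ so that the two differ in $o_P(K)$ edges. Thus, uniformly in $J$, $C_J$ is within $o_P(K)$ of the number of edges of $\mathcal H_2(K,d_0/K)$ inside $J$.

It remains to treat small sets. For fixed $x>1$, (9) gives

$$\mathbb P(\exists J:\ y\le\zeta,\ C_J\ge xj)\le\sum_{j\le\zeta K}\big[(\mathrm e/y)(\mathrm e yd/2)^x\big]^j.$$

For a small constant $\zeta$, the bracket is at most $1/2$, and it tends to zero for each fixed $j$. The sum therefore tends to zero. The same bound holds for the random graph.

Together with the coupling, this proves the upper bound. If $d_0>1$, then $\varphi(d_0)>1$, so a densest subgraph has a vertex set $J$ with $j\ge\zeta K$. For this $J$, (11) gives $\ell_J\ge\lambda C_J-O(jd)$.

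(c) Fix $\epsilon>0$. By (9),

$$\mathbb P(\exists J:\ C_J\ge\mu_j+\epsilon jd)\le\sum_j\exp\Big\{j\log\frac{\mathrm e}y-\frac{\epsilon jd}2\log\Big(1+\frac{2\epsilon}y\Big)\Big\}\to0,$$

because the two logarithms are comparable on $(0,1]$. Hence whp $U_J\ge n(1-\mathrm e^{-cy})-\epsilon jd$ for all $J$. The slope of $I$ is $O(\lambda)$ on $[0,xn]$ when $x$ is bounded away from $1$. By (10) and the convexity of $g$,

$$\ell_J\le ng(cy)+O(\epsilon jd\lambda)\le(1+O(\epsilon))jG.$$

For the lower bound, $U_{[K]}$ has mean $n(1-\mathrm e^{-c})+O(d)$ and variance at most $Kd$. Thus $U_{[K]}=n(1-\mathrm e^{-c})+o_P(Kd)$, where $Kd=nc^2=O(n)$. Apply (10) again.

(d) For an integer $xn\ge1$, the probability that some $J$ of size $j$ has $U_J\le xn$ is at most $\binom Kj\binom n{xn}x^{jm}$. If $x\le\sqrt y/10$ and $xn\le jm/4$, this is at most

$$\big[(\mathrm e/x^2)(\mathrm e/x)^{m/4}x^m\big]^j\le \mathrm e^{-jm}$$

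for large $m$. Summing over $j$ proves the first claim. For fixed $\zeta>0$, the probability that $U_J\le(1-\zeta)n$ for some $J$ with $y\ge\eta$ is at most $2^{K+n}\mathrm e^{-\zeta\eta cn}$. This tends to zero because $K=cn/m$. ∎

The next lemma is the second moment argument over sets of edges.

**Lemma 5.4.** *Let $w\ge\max(K,M/2)$ be an integer. Under $\mathbb Q$, draw a list of $w$ independent uniform $m$-subsets of $[N]$. Under $\mathbb P$, choose $S$ and a $K$-set $F\subset[w]$ uniformly, and draw the entries indexed by $F$ from $S$ instead. Suppose that $\tau_1\to0$, $D/d^2\to\infty$, and*

$$\Lambda-\max_J\big\{\ell_J/j+\log\min(1/y,d)\big\}\to\infty\quad\text{in probability}.\tag{12}$$

*Then $\mathrm{TV}(\mathbb P,\mathbb Q)\to0$.*

**Proof.** Define $\ell_J$ by the same formula for any set $J$ of list positions. A uniform $S$ contains a given $u$-set with probability $\mathrm e^{-I(u)}$. Hence the likelihood ratio given $F$ is exactly $\mathrm e^{\ell_F}$.

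Put $\theta_j=\Lambda-\log\min(1/y,2d)-\omega$, where $\omega\to\infty$ sufficiently slowly. By (6), $\theta_j\ge r$ for all $j$. By (12), the event

$$\Gamma_F=\{\ell_J\le j\theta_j\text{ for all nonempty }J\subset F\}$$

holds whp when $F$ is planted. Therefore $\tilde L=\binom wK^{-1}\sum_F\mathrm e^{\ell_F}\mathbf 1_{\Gamma_F}$ has $\mathbb Q$-mean $1-o(1)$.

Let $F,F'$ be independent uniform $K$-sets, and put $X=|F\cap F'|$. Integrating out the entries outside $F\cap F'$ gives

$$\mathbb E_{\mathbb Q}\tilde L^2\le\sum_j\mathbb P(X=j)V_j,\qquad V_0=1,\quad V_j=\mathbb E\big[\mathrm e^{\ell_J};\ \ell_J\le j\theta_j\big],$$

where the last expectation is over $j$ planted edges. Set $\tau=K^2/w$ and $\kappa=2m^2N/n^2$. Then $\kappa\tau^2=O(\tau_1^2)\to0$. By (9) and Lemma 5.2,

$$\mathbb P(X=j)\le(\mathrm e\tau/j)^j,\qquad V_j\le\exp(\mathrm e^r\mu_j)\le \mathrm e^{\kappa j(j-1)}.$$

We split the sum into three ranges. For $j\le\max(1,\mathrm e^3\tau)$, we have $V_j\le1+o(1)$ uniformly. For $\max(1,\mathrm e^3\tau)<j\le1/\kappa$,

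$$\mathbb P(X=j)(V_j-1)\le\kappa j^2(\mathrm e^2\tau/j)^j\le\kappa\tau^2\mathrm e^{6-j},$$

and these bounds sum to $o(1)$.

For $j>1/\kappa$, we have $2yd>n/N\ge \mathrm e^{-r}$. We can therefore choose $s\in[0,1]$ with $\mathrm e^{sr}=\max(1,1/(2yd))$. Since $\theta_j\ge r$,

$$V_j\le \mathrm e^{(1-s)j\theta_j}\,\mathbb E\,\mathrm e^{srC_J}\le\exp\{(1-s)j\theta_j+(\mathrm e^{sr}-1)\mu_j\}\le\exp\{j(\theta_j-sr+1/4)\}.$$

Also $\log(\mathrm e\tau/j)\le2-\Lambda+\log(1/y)$, and $\log(1/y)-sr=\log\min(1/y,2d)$. It follows that $\mathbb P(X=j)V_j\le \mathrm e^{-j(\omega-3)}$, which sums to $o(1)$. Hence $\mathbb E_{\mathbb Q}\tilde L^2\le1+o(1)$. ∎

Let $\bar{\mathbb P}$ be the average of $\mathbb P_S$ over all $n$-sets $S$. The next two lemmas assume

$$\limsup\mathcal R<1,\qquad\min(\tau_0,\tau_1)\to0,\tag{13}$$

and show that some $q$ satisfies

$$0\le N^{(m)}(q-p_0)=O(k),\qquad\mathrm{TV}(\bar{\mathbb P},\mathbb P_q)\to0.\tag{14}$$

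**Lemma 5.5.** *If $p_1\to0$ and $p_1/p_0\to\infty$, then (13) implies (14).*

**Proof.** Put the entries of the Poisson representation in random order. Compare this list with a list of $\mathrm{Poi}(M'+k')$ uniform $m$-subsets of $[N]$. The latter generates $\mathbb P_q$, where $1-q=(1-p_0)\exp(-k'/N^{(m)})$.

The two list lengths have the same law. Condition on the length $w$ and on the number $K$ of planted entries. Whp $K\sim k$ and $w\ge M/2$, so it suffices to verify the hypotheses of Lemma 5.4. By (6) and (13), $\tau_1\to0$ follows from $D/d^2\to\infty$. We check this last condition and (12) in four cases.

*Case 1: $d\to d_0<1$.* Clearly $D/d^2\to\infty$. Lemmas 5.2 and 5.3(a) give $\ell_J/j\le\lambda+1$. Since $\Lambda-\lambda-\log d=\log(D/d^2)$, (12) follows.

*Case 2: $d\to d_0\in[1,\infty)$.* Again $D/d^2\to\infty$. Strict monotonicity gives $\varphi(d_0)\le(1-\epsilon)\varphi(d_*)$. Since $r\le\psi+2$, Lemma 5.3(b) yields

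$$\ell_J/j\le(1-\epsilon)\log(m^2M/n)+O(1).$$

As $\Lambda=\log(m^2M/n)+O(1)\to\infty$, (12) follows.

*Case 3: $d\to\infty$ and $c=O(1)$.* Lemma 5.1 gives $\Lambda\ge(1+\epsilon)G$ and $\lambda+\log d=o(G)$. Both conditions follow from (6) and Lemma 5.3(c).

*Case 4: $c\to\infty$.* Put $B=I(n)/k\asymp m\lambda/c$. By (7), $\log(\delta/p_0)\le(1-\epsilon)B+1$, so $B\to\infty$. Thus $B$, $c$ and $\log d$ are all $o(m\lambda)$. By (6), $\Lambda\ge(1-o(1))m\lambda$ and $D/d^2\to\infty$. Moreover,

$$\Lambda-\ell_J/j\ge I(U_J)/j-(1-\epsilon)B-1.$$

Fix a small $\eta>0$ and apply Lemma 5.3(d). For $y\ge\eta$, we have $I(U_J)/j\ge(1-o(1))B$ and $\log(1/y)=O(1)$. For $y<\eta$,

$$\frac{I(U_J)}j\ge\min\Big(\frac{B}{40\sqrt y},\frac{m\lambda}4\Big)\ge B+\log\min(1/y,d).$$

This proves (12). ∎

**Lemma 5.6.** *Suppose that either (i) $p_1/p_0=O(1)$, or (ii) $p_0\to0$ and $\liminf p_1>0$. Then (13) implies (14) with $q=p_0+\pi\delta$.*

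**Proof.** Write $H=H_{p_0}(p_1)$. We first note that

$$n^{(m)}H\le(1-\epsilon)I(n).\tag{15}$$

This is immediate in the covering regime. In the line graph regime $\delta\to0$, so (i) holds, and (7) gives $n^{(m)}H=O(k)=o(n)$.

*Pair moments.* Let $L_S=\mathrm d\mathbb P_S/\mathrm d\mathbb P_q$ and $\chi=\delta^2/(q(1-q))$. Then $\chi\pi n^{(m)}\le3\tau_0$, and

$$\mathbb E_qL_SL_{S'}=\prod_e\big[1+\chi(\mathbf 1_{e\subset S}-\pi)(\mathbf 1_{e\subset S'}-\pi)\big].$$

With $Z=|S\cap S'|$, we claim that

$$\mathbb E_qL_SL_{S'}\le(1+o(1))\exp\{b(Z^{(m)}-\pi n^{(m)})\}\tag{16}$$

for some $b\le\chi$ with $bn^{(m)}=O(n\lambda)$.

In case (i), take $b=\chi$ and use $1+x\le \mathrm e^x$. Here $\chi=O(H)$, because $H\ge\delta^2/(2p_1)$.

In case (ii), $H\asymp\log(1/p_0)$. Then (15) gives $\log(1/p_0)=O(\lambda)$ and $n^{(m)}=O(n\lambda)$. By (8), $\tau_0\le\pi n^{(m)}/p_0\to0$. The factors with $e\not\subset S\cap S'$ have product at most $\exp(\chi\pi n^{(m)})\to1$. So we may take $b=\log(1+\chi)=O(H)$.

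*Truncation.* Let $\Gamma_S=\{\log L_S\le(1-\epsilon/2)I(n)\}$, and let $\tilde L$ be the average of $L_S\mathbf 1_{\Gamma_S}$. Since $q$ is the average edge probability under $\mathbb P_S$,

$$\mathbb E_S\log L_S\le\mathrm{KL}(\mathbb P_S\|\mathbb P_{p_0})=n^{(m)}H.$$

The inequality $(\log x)^2\le x+1/x-2$ shows that an edge $e$ contributes at most $\chi(\mathbf 1_{e\subset S}-\pi)^2$ to the variance of $\log L_S$. In case (i), the variance is therefore $O(n\lambda)$. In case (ii), the edges outside $S$ contribute $o(1)$, and each edge inside contributes $O(H^2)$, for a total of $O((n\lambda)^2/n^{(m)})$. Chebyshev's inequality gives $\mathbb E_q\tilde L=\mathbb P_S(\Gamma_S)\to1$.

*Large overlaps.* Let $S,S'$ be independent and uniform. Then $\mathbb P(Z\ge z)\le\binom nz\mathrm e^{-I(z)}$. By Lemma 5.1(a), a small constant $\eta$ satisfies

$$\mathbb P(Z>(1-\eta)n)\le \mathrm e^{-(1-\epsilon/4)I(n)}.$$

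Since $\mathbb E_q[L_SL_{S'}\mathbf 1_{\Gamma_S}]\le \mathrm e^{(1-\epsilon/2)I(n)}$, these overlaps contribute $o(1)$ to $\mathbb E_q\tilde L^2$.

*Remaining overlaps.* Put $\rho=n/N$ and $z_0=\mathbb EZ=\rho n$. The linear interpolation of $z\mapsto bz^{(m)}$ is convex. Its slope on $[z-1,z]$ vanishes for $z<m$ and satisfies

$$s(z)=b\binom{z-1}{m-1}\le\frac{mbn^{(m)}}n\Big(\frac zn\Big)^{m-1}=O\Big(m\lambda\Big(\frac zn\Big)^{m-1}\Big).\tag{17}$$

Since $\mathbb EZ^{(m)}=\pi n^{(m)}$, Jensen's inequality bounds the exponent in (16) by $s(Z)(Z-z_0)_+$. It remains to show that

$$\mathbb E\big[\mathrm e^{s(Z)(Z-z_0)}-1;\ z_0<Z\le(1-\eta)n\big]\to0.\tag{18}$$

For $3z_0/2\le z\le(1-\eta)n$, we have $s(z)=o(\log(z/z_0))$ uniformly. Indeed, $s(z)\to0$ when $z/n\le\sqrt\rho$. Otherwise $\log(z/z_0)\ge\lambda/2$, while $m(1-\eta)^{m-1}\to0$. By (9), this range contributes at most $\sum_{z\ge m}\mathrm e^{-z/30}=o(1)$.

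For $z_0<z<3z_0/2$, put $t=(z-z_0)/\sqrt{z_0}$. We claim that $s(z)\sqrt{z_0}=o(1+t)$ uniformly. By (17) and $\rho\le1/2$, we have $s(z)=o(1/m)$. This proves the claim if $z_0\le m^2$ or $t\ge\sqrt{z_0}/m$.

In the remaining case, $m^2<z_0$ and $z/n\le\rho(1+1/m)$. Then $\rho^m\le2\pi$, and (17) gives

$$s(z)\sqrt{z_0}=O(m\tau_0/\sqrt{z_0})=O(\tau_1).$$

Here $\tau_1\le\tau_0$, so (13) proves the claim.

Thus the exponent in (18) is $o(t+t^2)$ on this range, while (9) gives $\mathbb P(Z\ge z)\le \mathrm e^{-t^2/3}$. This proves (18), and hence $\mathbb E_q\tilde L^2\le1+o(1)$. ∎

**Proof of Theorem 3.1.** Lemmas 5.5 and 5.6 cover all cases, so (14) holds. The chi-square divergence of $\mathbb P_q$ from $\mathbb P_{p_0}$ is at most

$$\exp\Big\{\frac{N^{(m)}(q-p_0)^2}{p_0(1-p_0)}\Big\}-1=\mathrm e^{O(\tau_0)}-1\to0.$$

Therefore $\gamma_N(T)\ge1-\mathrm{TV}(\bar{\mathbb P},\mathbb P_{p_0})\to1$. ∎

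**Proof of Theorem 3.2 (I).** The means of $W$ under the two hypotheses differ by $k$. Both variances are at most $M+k=o(k^2)$. Apply Chebyshev's inequality. ∎

**Proof of Theorem 3.2 (II).** Under any $\mathbb P_q$, the count $W_S$ is hypergeometric given $W$. Hoeffding's bound [12] gives

$$\mathbb P_q(W_S\ge xn^{(m)}\mid W)\le\exp\{-n^{(m)}H_{\hat p_0}(x)\},\qquad x\ge\hat p_0.$$

Since $W_n\ge n^{(m)}\hat p_0$, a union bound proves the first inequality in (5).

Under $\mathbb P_S$, put $\hat p_1=W_S/n^{(m)}$. The assumptions give $n^{(m)}H_{p_0}(p_1)\ge(1+\epsilon)I(n)$.

Suppose first that $p_1/p_0=O(1)$. Since $H_{p_0}(p_1)\le2\delta^2/p_0$, we have $n^{(m)}\delta^2/p_1\to\infty$. Together with $\pi\to0$, this gives $\hat p_i=p_i+o_P(\delta)$ for $i=0,1$. It follows that $H_{\hat p_0}(\hat p_1)/H_{p_0}(p_1)\to1$ in probability. When $\delta\to0$, this is seen from $H_a(b)=\int_a^b\frac{b-t}{t(1-t)}\,\mathrm dt$. Otherwise it follows from continuity.

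Now suppose that $p_1/p_0\to\infty$. Then $\hat p_1\sim p_1$ and $\hat p_0\sim p_0+\pi\delta$ in probability. By (7),

$$n^{(m)}H_{\hat p_0}(\hat p_1)\ge(1-o_P(1))\min\{n^{(m)}H_{p_0}(p_1),\ kI(m)\},$$

and $kI(m)\ge cn\lambda\gg I(n)$.

In both cases, $W_n\ge W_S$ implies that $\mathcal T_{\rm S}\to\infty$ in probability. ∎

**Proof of Theorem 3.2 (III).** Under $\mathbb P_q$, condition on $W$, and let $S'$ be an independent uniform $n$-set. Let $E_j$ be the event that some $F$ of size $j$ has value at least $t$ in the definition of $\mathcal T_{\rm C}$. On $E_j$,

$$\mathbb P(W_{S'}\ge j\mid A)\ge \mathrm e^{-I(U_F)}\ge \mathrm e^{t+j}(\mathrm eW\pi/j)^j.$$

On the other hand, $\mathbb P(W_{S'}\ge j\mid W)\le(\mathrm eW\pi/j)^j$ by (9). Hence $\mathbb P_q(E_j\mid W)\le \mathrm e^{-t-j}$. Summing over $j$ proves the second inequality in (5).

Under $\mathbb P_S$, the assumption $c=O(1)$ gives $m=o(n)$ and $\delta\to0$. Whp the Poisson representation has at least $K=\lfloor k-k^{2/3}\rfloor$ planted entries. The first $K$ are distinct whp, since $K^2/n^{(m)}=O(m^{-2})$. Also $W\le2(M+k)$ whp. Thus every $J\subset[K]$ with $j\asymp K$ satisfies

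$$\mathcal T_{\rm C}\ge j\big\{\ell_J/j-\max(\Lambda,0)-O(1)\big\}.$$

If $d\to\infty$, take $J=[K]$. Lemmas 5.1(c) and 5.3(c) show that the right side diverges.

If $d\to d_0<\infty$, then $d_0>1$ and

$$\varphi(d_0)\lambda\ge(1+\epsilon)\varphi(d_*)\psi=(1+\epsilon)\log(m^2M/n).$$

Here $\Lambda=\log(m^2M/n)+O(1)\to\infty$. Take $J$ from Lemma 5.3(b). Again $\mathcal T_{\rm C}\to\infty$ in probability. ∎

**Proof of Theorem 3.3.** We have $n/N\to1-\mathrm e^{-1/2}<1/2$ and $c\to0$. Also $d\gg N^{1/3}$ and $d_*=O(\log N)$. So HCT is powerful by Theorem 3.2.

Use the Poisson representation under either hypothesis. Whp the entries are distinct, their number lies between $M/2$ and $3M$, and at most $2k$ are planted. Fix $i\in\{s,s+1\}$ entries, of which $j\le2k$ are planted. Their union has mean size

$$N-\Big[N-n+n\Big(1-\frac mn\Big)^j\Big]\Big(1-\frac mN\Big)^{i-j}=N-N\Big(1-\frac mN\Big)^i+O\Big(\frac{k^2m^2}N\Big).$$

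The error is $o(m)$. The mean is therefore $n\pm(\tfrac12\mathrm e^{-1/2}+o(1))m$, with the minus sign for $i=s$ and the plus sign for $i=s+1$.

Reveal the at most $N$ vertices of these entries one at a time. Each step changes the conditional mean of the union size by at most $1$. By Azuma's inequality, a deviation of $m/4$ has probability at most $2\exp(-m^2/(32N))$.

There are $\exp\{O(N^{1-\nu}\log N)\}$ choices of entries, and $2\nu-1>1-\nu$. Hence whp any $s$ edges fit into $n$ vertices, and no $s+1$ edges do. That is, $W_n=s$. ∎

**Proof of Theorem 4.1.** Condition (13) holds, so (14) gives $\gamma_N^*(T)\ge1-\mathrm{TV}(\bar{\mathbb P},\mathbb P_q)\to1$. ∎

**Proof of Theorem 4.2.** Part (I) and the first two bounds in (5) were proved with Theorem 3.2. Put

$$a_0=m^2/N,\qquad a_1=m^2/n,\qquad h(e,f)=|e\cap f|-\bar a,$$

and let $Y$ be the numerator of $\mathcal T_{\rm L}$. We have $\bar a\le a_0\le a_1/2$. A hypergeometric variance is at most its mean, so for each $e$,

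$$\sum_{f\ne e}h(e,f)=0,\qquad\sum_{f\ne e}h(e,f)^2\le N^{(m)}a_0.$$

In particular, $Y$ is unchanged when the same constant is subtracted from every $A_e$.

Under $\mathbb P_q$, put $M_q=N^{(m)}q$. Then $Y$ has mean zero and variance at most $2M_q^2a_0$. If $\mathcal T_{\rm L}\ge t$, then either $Y\ge M_q\sqrt{ta_0}$ or $2\le W<M_q/\sqrt t$. By Chebyshev's inequality, the first event has probability at most $2/t$. The second requires $M_q>2\sqrt t$, and then has probability at most $4/M_q\le2/\sqrt t$. This completes (5).

Under $\mathbb P_S$, let $p_e=\mathbb E_SA_e$ and $\xi_e=A_e-p_e$. Define

$$h_S(e)=\sum_{f\subset S,\,f\ne e}h(e,f)=n^{(m)}\Big(\frac{m|e\cap S|}n-\bar a\Big)-\mathbf 1_{e\subset S}(m-\bar a).$$

Then

$$Y=\delta^2\sum_{e\subset S}h_S(e)+2\delta\sum_e\xi_eh_S(e)+\sum_{e\ne f}\xi_e\xi_fh(e,f).$$

For $e\subset S$ and large $n$, we have $n^{(m)}a_1/3\le h_S(e)\le n^{(m)}a_1$. Thus $\mathbb E_SY\ge k^2a_1/3$.

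For a uniform $m$-subset $e$ of $[N]$, the variable $h_S(e)$ has mean zero. Its variance is at most

$$2(n^{(m)})^2\frac{m^3}{nN}+2\pi m^2\le4(n^{(m)})^2\frac{m^3}{nN}.$$

Using $\operatorname{Var}\xi_e\le p_0+\delta\mathbf 1_{e\subset S}$ in the linear and quadratic terms gives

$$\operatorname{Var}_SY=O\Big(\frac{Mk^2m^3}{nN}+k^3a_1^2+(M+k)^2a_0+k^2a_1\Big).$$

Since $\tau_1=k^2a_1/(M\sqrt{a_0})$, it follows that

$$\frac{\operatorname{Var}_SY+(M+k)^2a_0}{(k^2a_1)^2}=O\Big(\frac1{\tau_1\sqrt N}+\frac1k+\frac1{\tau_1^2}+\frac1{k^2a_1}\Big).$$

Finally, $k^2a_1=\tau_1\sqrt{MD}$ and $k^2a_1\ge k^2D/M$. Hence $(k^2a_1)^3\ge(\tau_1kD)^2\to\infty$, and the right side above tends to zero. So $Y\ge k^2a_1/4$ whp, while $W\sqrt{a_0}=o_P(k^2a_1)$. Therefore $\mathcal T_{\rm L}\to\infty$ in probability. ∎
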